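# A replica-free proof of the federated recovery threshold in the paramagnetic regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania, Decelle, Manzan, Seoane and Tantari used replicas to predict when $y$ coupled Hopfield students leave the paramagnetic phase and recover a teacher's pattern. We prove their criterion by a first-moment bound and an interpolation. Teacher and students are at high temperature, and we assume that the students would be stably paramagnetic if fed pure noise. For separate datasets the criterion is sharp. In that case we verify the assumption along the whole transition line, for every $y$, when the students are hotter than the teacher, and throughout the predicted paramagnetic region when $y\le3$. For noisy copies of one dataset we prove recovery above the threshold and local stability below it, and verify the assumption at small load.

**Introduction—** In federated learning, several clients fit one model by exchanging parameters rather than data [1]. In statistical physics the clients become students who learn from a common teacher and attract one another, a mechanism known to help in supervised problems [2]. Catania *et al.* [3] proposed a generative version. Their central result is the boundary between the paramagnetic (P) phase and the signal-retrieval (sR) phase. They derive it through three replica-symmetric computations, linearizing the resulting saddle-point equations. Even for one student, the solution at extensive load was stated as a conjecture [4], and we know of no earlier proof of this boundary.

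Neighbouring models have been treated rigorously. The high-temperature Hopfield model without a teacher was solved by Talagrand [5], and its free energy is now known at all temperatures [6]. Mismatched inference with Gaussian couplings has been solved using the Parisi formula [7,8].

Here we obtain the P–sR boundary without computing the free energy of the retrieval phase. It is enough to decide whether the teacher raises the free energy above its annealed value. One argument handles all the scenarios of [3], with no replica ansatz or Parisi formula. It adapts several known ideas: conditioning in moment bounds [9], combining such bounds with concentration [5], comparing a Mattis term with a linear field [7,8], Guerra's interpolation [10], and controlling overlaps by averaging over a small perturbation [11].

**Definition of the model—** The teacher has a uniform pattern $\hat\xi\in\{\pm1\}^N$. It emits independent examples $s\in\{\pm1\}^N$ with probability proportional to $\exp[\hat\beta(\hat\xi\cdot s)^2/2N]$, where $0<\hat\beta<1$.

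The examples come in finitely many batches, batch $g$ having size $\lfloor\alpha_gN\rfloor$ with $\alpha_g>0$. A student $u$ with access to a batch sees $\eta^u_i=s_i\chi^u_i$, where the $\chi_i^u$ are independent signs of mean $r_u\in[0,1]$. For a student without access, set $\eta^u=0$ and $r_u=0$. Each batch is described by two $y\times y$ matrices, $D_g=\operatorname{diag}(r_u)$ and $R_g=\mathbb E\,\eta_i\eta_i^\top$. The scenarios of [3] are the following.

**(i) Student-dependent noise (SDN).** All students see one batch of load $\alpha$. Thus $R_{uu}=1$, and $R_{uv}=r_ur_v$ for $u\ne v$.

**(ii) Student-dependent dataset (SDD).** Student $u$ alone sees an uncorrupted batch of load $\alpha_u$. Thus $D_u=R_u=e_ue_u^\top$.

Write $\xi_i\in\{\pm1\}^y$ for the students' weights at site $i$. Their coupling $\gamma\ge0$ is encoded in the probability measure $\nu(\sigma)\propto\exp(\frac\gamma y\sum_{u<v}\sigma^u\sigma^v)$. The posterior is
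$$
\frac1Z\,\nu^{\otimes N}(\xi)\prod_\mu W_\mu(\xi),\qquad W_\mu=e^{\beta|X_\mu|^2/2},\qquad X_\mu^u=\frac{\eta^{\mu u}\cdot\xi^u}{\sqrt N}.
\tag{1}
$$
We write $Z(A)$ for the contribution of a set $A$ to $Z$. The order parameters are
$$
m=\frac1N\sum_i\hat\xi_i\xi_i,\qquad T(\xi)=\frac1N\sum_i\xi_i\xi_i^\top,\qquad Q(\xi,\xi')=\frac1N\sum_i\xi_i{\xi'_i}^{\top}.
$$
Throughout we assume
$$
0<\beta\|R_g\|<1\quad\text{for every batch},
\tag{2}
$$
which keeps the annealed free energy finite. In SDD this just says $0<\beta<1$. Set $\theta=\hat\beta/(1-\hat\beta)$ and $b=\beta/(1-\beta)$.

**Thermodynamics without a teacher—** Let $Z_0$ be the partition function for pure noise, $\hat\beta=0$. With $\circ$ the entrywise product, put
$$
B_g(T)=\beta(I-\beta R_g\circ T)^{-1},\qquad \ell_g(T)=-\tfrac12\log\det(I-\beta R_g\circ T).
$$
For a law $\pi$ on $\{\pm1\}^y$, let $m_\pi=\mathbb E_\pi\sigma$ and $T_\pi=\mathbb E_\pi\sigma\sigma^\top$. Section A of the Supplemental Material shows that
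$$
\frac1N\log\mathbb EZ_0\to F=\max_\pi\phi(\pi),\qquad \phi(\pi)=\sum_g\alpha_g\ell_g(T_\pi)-\mathrm{KL}(\pi\|\nu).
\tag{3}
$$
The P–sR boundary concerns parameters at which noise alone does not create a spin glass. We formalize this as follows.

**(P)** The function $\phi$ has a unique maximizer $\nu_*$. Moreover, for some $\epsilon>0$, the gap $\log\mathbb EZ_0-\mathbb E\log Z_0$ is $o(N)$ after each student receives $\lfloor\epsilon N\rfloor$ extra private uniform examples.

In SDD the $\ell_g$ are constant and $\nu_*=\nu$. There (P) says exactly that the loads lie in the interior of the region where quenched and annealed free energies agree.

**Results—** Define
$$
K(T)=\theta\sum_g\alpha_gD_gB_g(T)D_g,\qquad T_*=T_{\nu_*},\qquad K_*=K(T_*),\qquad \rho=\lambda_{\max}(T_*K_*).
$$
Call $A$ *negligible relative to* $A'$ if, for some $c>0$, $Z(A)\le e^{-cN}Z(A')$ with probability tending to one. By default $A'$ is the whole space.

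**Theorem 1.** *Assume (2) and (P).*

*(a) If $\rho>1$, then $\{|m|\le\delta\}$ is negligible for some $\delta>0$.*

*(b) If $\rho<1$, there is $\delta>0$ such that $\{\kappa<|m|\le\delta\}$ is negligible relative to $\{|m|\le\kappa\}$ for every $\kappa\in(0,\delta)$.*

*(c) If $\rho<1$ in SDD, then $\{|m|>\kappa\}$ is negligible for every $\kappa>0$.*

The mechanism is that a small magnetization gains $\frac12m^\top K_*m$ per site from the data and costs $\frac12m^\top T_*^{-1}m$ in entropy.

Let $\Gamma=T_\nu$. This matrix has unit diagonal and a common off-diagonal entry $C\in[0,1)$.

**Proposition 2.** *Under (2), condition (P) holds in each of these cases:*

*(a) SDD with $\lambda_{\max}(\Gamma\operatorname{diag}(\alpha_ub^2))<1$, that is, $\rho<\theta/b$;*

*(b) SDD with $y\le3$ and $\lambda_{\max}((\Gamma\circ\Gamma)\operatorname{diag}(\alpha_ub^2))<1$;*

*(c) SDN with $\alpha\beta^2\|R\|_F^2<(1-\beta\|R\|)^2$.*

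Both results are proved in the Supplemental Material. We now read off the transition lines, assuming (2), (P) and $y\ge2$.

**(i) SDN.** Stationarity of $\phi$ gives
$$
\nu_*(\sigma)\propto\nu(\sigma)\exp\sum_{u<v}\hat t_{uv}\sigma^u\sigma^v,\qquad \hat t_{uv}=\alpha r_ur_vB(T_*)_{uv}.
$$
The annealed weight of $\xi$ is a polynomial with nonnegative coefficients, so $T_*$, the limiting annealed mean of $T(\xi)$, is entrywise nonnegative. If $r_u\equiv r$, its off-diagonal entries share a value $t$, and
$$
\rho=\frac{\alpha\theta\beta r^2\,[1+(y-1)t]}{1-\beta-\beta r^2(y-1)t}.
$$
For two students with arbitrary $r_1,r_2$, put $t=(T_*)_{12}$ and $\Delta=(1-\beta)^2-(\beta r_1r_2t)^2$. Then
$$
t=\tanh(\gamma/2+\hat t\,),\qquad \hat t=\frac{\alpha\beta^2r_1^2r_2^2\,t}{\Delta},\qquad (K_*)_{uu}=\frac{\alpha\theta\beta(1-\beta)r_u^2}{\Delta},\qquad (K_*)_{12}=\theta\hat t .
$$
At $\rho=1$ we have $\det(I-T_*K_*)=0$, the determinant condition of [3]. (The expression for $\hat t$ is printed there with $\beta\hat\beta$ in place of $\beta^2$.)

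If $\gamma$ and all $r_u$ are positive, $T_*K_*$ has positive entries, with diagonal entries at least $\alpha\theta br_u^2$. By Perron–Frobenius, $\rho$ strictly exceeds the value $\alpha\theta br_u^2$ of every student working alone.

**(ii) SDD.** Here $T_*=\Gamma$ and $K_*=\operatorname{diag}(k_u)$, with $k_u=\alpha_u\theta b$. For $\gamma>0$, we have $\rho=1$ exactly when the equations $w_u=(1-C)k_uw_u+C\sum_vk_vw_v$ have a positive solution. This is equivalent to
$$
\sum_u\frac{k_u}{1-(1-C)k_u}=\frac1C,\qquad\text{with all denominators positive.}
\tag{4}
$$
For $y=2$, $C=\tanh(\gamma/2)$, and (4) is the branch $k_1,k_2<1$ of
$$
\bigl(1-\tanh^2(\gamma/2)\bigr)k_1k_2-k_1-k_2+1=0.
\tag{5}
$$
These are the lines of [3]. As $\gamma$ goes from $0$ to $\infty$, $C$ increases from $0$ to $1$, and $\rho$ increases from $\max_uk_u$ to $\sum_uk_u$. The strong-coupling threshold is therefore $\sum_u\alpha_u=1/(\theta b)$. For $\gamma>0$, every student is magnetized just above the line (Sec. C).

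If $\beta<\hat\beta$, Proposition 2(a) makes the threshold unconditional along the entire line, for all $y$ and $\gamma$. At the values $\beta=0.5$, $\hat\beta=0.8$ used in [3], it covers all $\rho<4$. For $y\le3$, the region of Proposition 2(b) is exactly where the linearized overlap equations of [3], $q_u=\sum_v\Gamma_{uv}^2\alpha_vb^2q_v$, are stable. So the whole predicted P–sR boundary is then covered, up to the triple points.

**Discussion—** The threshold is a product of two susceptibilities of the teacherless system: $T_*$ for the weights and $K_*$ for the examples. For SDD, Theorem 1(c) also excludes a discontinuous transition before $\rho=1$, which linearization cannot do.

We have not proved everything predicted in [3]. For SDN we need (2), we verify (P) only at small load, and our statement below threshold is local, like the linearization it replaces. We do not address the replica-symmetric formulas inside the ordered phases, the spin-glass boundaries, or the triple point and its $y\to\infty$ limit.

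# Supplemental Material

Positive constants $c,L$ do not depend on $N$ and may change from line to line. "W.h.p." means with probability tending to one. Beyond textbook inequalities, we use two facts.

First, a zero-field Ising model with ferromagnetic pair couplings and correlation matrix $\Gamma$ satisfies
$$
\mathbb Ee^{h\cdot\sigma}\le\exp\Bigl(\tfrac12\sum_{u,v}\Gamma_{uv}|h_u||h_v|\Bigr).
\tag{S1}
$$
For $h\ge0$ this is Newman's inequality [12]. It extends to all $h$ because the moments of $\sigma$ are nonnegative.

Second, an $O(N)\times N$ matrix $A$ with independent, centered, uniformly bounded entries satisfies [13,14]
$$
\mathbb P\bigl(\|A\|>L(\sqrt N+x)\bigr)\le2e^{-x^2},\qquad \mathbb E\|A\|\le L\sqrt N\max_{\mu,i}(\mathbb EA_{\mu i}^4)^{1/4}.
\tag{S2}
$$

## A. Averaging over the examples

### 1. One tilted example

Let $P_0$ be the pure-noise law, with expectation $\mathbb E_0$. Under it, $s_i$ and its observed copies form a ferromagnet on a star, or a limit of such. Thus (S1) and the identity $e^{|X|^2/2}=\mathbb E_{x\sim\mathcal N(0,I)}e^{x\cdot X}$ give
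$$
\mathbb E_0e^{x\cdot X(\xi)}\le e^{\|R_g\||x|^2/2},\qquad \mathbb E_0W(\xi)^p\le(1-p\beta\|R_g\|)^{-y/2}\quad\text{if }0<p\beta\|R_g\|<1.
\tag{S3}
$$

**Lemma 3.** *Let one example of batch $g$ have law $P_\zeta\propto\exp\bigl(N^{-1/2}\sum_i\zeta_i\cdot(s_i,\eta_i)\bigr)P_0$, where $\zeta_i\in\mathbb R^{y+1}$ and $|\zeta_i|\le z$. Put $v_u=N^{-1}\sum_i\xi_i^u\,\mathbb E_0[\eta_i^u\,\zeta_i\cdot(s_i,\eta_i)]$. Then, for all $\xi$,*
$$
\bigl|\log\mathbb E_\zeta W(\xi)-\ell_g(T(\xi))-\tfrac12v^\top B_g(T(\xi))v\bigr|\le e_N(z),
$$
*where $e_N(z)\le L(1+z^2)$ and $e_N(z)\to0$ uniformly for bounded $z$.*

*Proof.* For each finite $p'$, Hoeffding's lemma bounds the $L^{p'}(P_0)$ norm of $dP_\zeta/dP_0$ by $e^{Lz^2}$. Hölder's inequality and (S3) then give $\mathbb E_\zeta W^p\le Le^{Lz^2}$ for some $p>1$. Since $W\ge1$, this proves the bound on $e_N$. It also gives uniform integrability.

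The sites are independent under $P_\zeta$. The vector $X$ has mean $v+o(1)$ and covariance $R_g\circ T(\xi)+o(1)$. Along any subsequence on which these converge, the central limit theorem and a Gaussian integral give the claimed value. Compactness gives uniformity. ∎

Taking $\zeta=0$ and summing over the empirical laws of $(\xi_i)$ proves (3).

A private uniform example has $\mathbb E_0W(\xi)=\omega$, independent of $\xi$. By Jensen's inequality, adding one cannot decrease the gap $\log\mathbb EZ_0-\mathbb E\log Z_0$. Let $Z_{0,j}$ include $j$ extra examples per student. Since $\mathbb E[\log(Z_{0,j}/\mathbb EZ_{0,j})]_+\le1$, condition (P) implies
$$
\log Z_{0,j}=NF+jy\log\omega+o(N)\quad\text{in }L^1,\text{ uniformly for }0\le j\le\epsilon N.
\tag{S4}
$$

### 2. Planted examples

The Gaussian identity above makes two laws into mixtures of the tilts $P_\zeta$.

*The teacher's law.* Each example has a latent variable $x$, with density proportional to $e^{-x^2/2}\cosh^N\bigl(x\sqrt{\hat\beta/N}\bigr)$. In Lemma 3,
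$$
v=\sqrt{\hat\beta}\,x\,D_gm,\qquad \sqrt{\hat\beta}\,x\Rightarrow\mathcal N(0,\theta).
\tag{S5}
$$

*The law with density $W(\xi')/\mathbb E_0W(\xi')$.* The latent variable $x\in\mathbb R^y$ has density proportional to $e^{-|x|^2/2}\mathbb E_0e^{\sqrt\beta x\cdot X(\xi')}$. If $T(\xi')\to T$, then
$$
v=\sqrt\beta\,(R_g\circ Q(\xi,\xi'))x,\qquad\sqrt\beta\,x\Rightarrow\mathcal N(0,B_g(T)).
\tag{S6}
$$
Both densities are at most $Le^{-c|x|^2}$, by $\hat\beta<1$ and (S3). The limits follow by dominated convergence, and the moments converge too.

We also use the law $\mathbb Q$ of $(\xi',\text{data})$ with density $\prod_\mu W_\mu(\xi')/\mathbb EZ_0$ relative to $\nu^{\otimes N}\otimes P_0$. Its data marginal has density $Z_0/\mathbb EZ_0$. Given $\xi'$, the examples are independent and follow the second law above. If $\nu_*$ is unique, the empirical law of $(\xi_i')$ concentrates at $\nu_*$ exponentially fast, by the computation giving (3).

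**Lemma 4.** *For $0<\kappa\le1$, $\mathbb P(|\log Z-\mathbb E\log Z|\ge\kappa N)\le2e^{-c\kappa^2N}$. The same holds for $Z_0$.*

*Proof.* By gauge symmetry we may fix $\hat\xi$. Let $Y_\mu\ge0$ be the decrease of $\log Z$ when example $\mu$ is deleted. Given $x_\mu$ and the other examples, Lemma 3 bounds the mean of $e^{Y_\mu}$ by $e^{L(1+x_\mu^2)}$. So, given only the other examples, $e^{cY_\mu}$ has bounded mean. Revealing the examples one at a time yields a martingale with conditionally subexponential increments, and Bernstein's inequality applies. ∎

### 3. The teacher as a perturbation

Bars denote quantities computed from pure-noise data. Let $a_\mu$ be independent standard Gaussians, let $D_\mu$ be the matrix of the batch containing $\mu$, and put
$$
U_t(\xi)=\beta\sqrt{t\theta}\sum_\mu a_\mu\,\bar X_\mu\cdot D_\mu m+\frac{t\beta\theta}2\sum_\mu|D_\mu m|^2,\qquad0\le t\le1.
$$
View $\bar\eta^u$ as a matrix indexed by $(\mu,i)$. Since $\sum_\mu|\bar X_\mu|^2\le\sum_u\|\bar\eta^u\|^2$,
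$$
|U_t|\le GN|m|,\qquad G=L\Bigl(1+\frac{|a|^2+\sum_u\|\bar\eta^u\|^2}N\Bigr)\ge1.
\tag{S7}
$$
By (S2), $G$ has bounded moments and is bounded by a constant w.h.p.

**Lemma 5.** *The data can be coupled with independent $\bar\eta$, $a$, $\hat\xi$ so that*
$$
\mathbb E\sup_\xi\Bigl|\sum_\mu\log W_\mu-\sum_\mu\log\bar W_\mu-U_1\Bigr|=o(N).
$$

*Proof.* Given $\hat\xi$ and the latent variables, the $s_i^\mu$ are independent with means $\hat\xi_i\tau_\mu/\sqrt N$, where $\tau_\mu=\sqrt N\tanh\bigl(x_\mu\sqrt{\hat\beta/N}\bigr)$. By (S5), couple these so that $\mathbb E(\tau_\mu-\sqrt\theta a_\mu)^2\to0$.

Start from uniform $\bar s$. Independently overwrite each entry by $\hat\xi_i\operatorname{sign}\tau_\mu$ with probability $p_\mu=|\tau_\mu|/\sqrt N$. This produces $s$. Use the same corruption $\chi$ for both. Given $(\tau,\hat\xi)$, the matrix
$$
A^u_{\mu i}=\eta^{\mu u}_i-\bar\eta_i^{\mu u}-(D_\mu)_{uu}\tau_\mu\hat\xi_i/\sqrt N
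$$
has independent, centered, bounded entries. Their fourth moments are at most $L\max_\mu p_\mu$, which tends to zero in probability. The two bounds in (S2) give $\mathbb E\|A^u\|^2=o(N)$, and therefore
$$
\mathbb E\sup_\xi\sum_\mu\bigl|X_\mu-\bar X_\mu-\sqrt\theta a_\mu D_\mu m\bigr|^2=o(N).
$$
Expand $\sum_\mu|X_\mu|^2$, and replace $a_\mu^2$ by $1$ using the law of large numbers in each batch. ∎

## B. Below the threshold

Let $Z(\pi)$ be the contribution of configurations for which $(\hat\xi_i\xi_i)$ has empirical law $\pi$. Their prior mass is at most $e^{-N\mathrm{KL}(\pi\|\nu)}$, and there are polynomially many $\pi$. Condition on $\hat\xi$ and the latent variables. Lemma 3, (S5), the law of large numbers and Markov's inequality give, w.h.p. and for all $\pi$ at once,
$$
\frac1N\log Z(\pi)\le\phi(\pi)+\tfrac12m_\pi^\top K(T_\pi)m_\pi+o(1).
\tag{S8}
$$

The pure-noise Gibbs measure is independent of $\hat\xi$, so $|m|^2$ has mean $y/N$ under it. For any $\kappa'>0$ it therefore gives $\{|m|\le\kappa'\}$ mass at least $1/2$ w.h.p. Apply Lemma 5, (S7) and (S4), and let $\kappa'\downarrow0$. For every $\kappa>0$ we obtain, w.h.p.,
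$$
\frac1N\log Z(|m|\le\kappa)\ge F-o(1).
\tag{S9}
$$
It now suffices to bound the right side of (S8) by $F-c|m_\pi|^2+o(1)$, locally for part (b) and globally for part (c).

*Proof of Theorem 1(b).* Let $\pi^{\rm s}$ be the symmetrization of $\pi$ under $\sigma\mapsto-\sigma$. Then $\phi(\pi)=\phi(\pi^{\rm s})-\mathrm{KL}(\pi\|\pi^{\rm s})$. The function $f=h\cdot\sigma-\frac12(h\cdot\sigma)^2$ satisfies $\mathbb E_{\pi^{\rm s}}e^f\le1$, so $\mathrm{KL}(\pi\|\pi^{\rm s})\ge\mathbb E_\pi f$. When $T_\pi$ is invertible, optimizing $h$ gives
$$
\phi(\pi)\le F-\tfrac12m_\pi^\top T_\pi^{-1}m_\pi .
$$
Entropy has infinite slope at the boundary, so $\nu_*$ has full support and $T_*$ is invertible. The condition $\rho<1$ means that $T_*^{-1}-K_*$ is positive definite. This gives the required bound in a neighbourhood of $\nu_*$. Outside it, $\phi\le F-c$, so the bound holds for $|m_\pi|\le\delta$ with $\delta$ small. ∎

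*Proof of Theorem 1(c).* Suppose a random vector satisfies (S1) under a law $P$, and has mean $m$ under $\pi$. Let $K\ne0$ be nonnegative and diagonal, and put $\lambda=\lambda_{\max}(\Gamma K)$. Choosing $h=Km/\lambda$ gives
$$
\mathrm{KL}(\pi\|P)\ge h\cdot m-\log\mathbb E_Pe^{h\cdot\sigma}\ge\frac{m^\top Km}{2\lambda}.
\tag{S10}
$$
In SDD, $\phi(\pi)=F-\mathrm{KL}(\pi\|\nu)$ and $K(T)\equiv K_*$. So (S8) is at most $F-\frac12(\rho^{-1}-1)m_\pi^\top K_*m_\pi+o(1)$. ∎

## C. Above the threshold

### 1. Small perturbations preserve the paramagnet

Let $n=\lfloor\epsilon N\rfloor$, and draw $j$ uniformly from $\{0,\dots,n-1\}$, independently of everything else. Let $\langle\cdot\rangle_0$ be the Gibbs average for the data $\bar\eta$ together with $j$ extra private examples per student. Sums over $\mu$ and $g$ exclude the extra examples.

A *$\delta$-perturbation* $\langle\cdot\rangle$ reweights $\langle\cdot\rangle_0$ by $e^V$ or by $e^V1_{|m|\le\delta}$. Here $V$ depends only on $(\xi,\bar\eta,a,\hat\xi)$, and $|V|\le2\delta GN$ on the allowed configurations.

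All the log-partition functions below, divided by $N$, are uniformly integrable. This follows from $W\ge1$, (S2), and $\nu^{\otimes N}(|m|\le\delta)\ge1/2$ for large $N$. Estimates on them in probability thus hold in mean. We write $o_\delta(1)$ for terms that vanish as $N\to\infty$ and then $\delta\to0$, uniformly in $V$.

**Lemma 6.** *Assume (P), and let $S_g=N^{-1}\sum_{\mu\in g}(\beta I+\beta^2\bar X_\mu\bar X_\mu^\top)$. Every $\delta$-perturbation satisfies*
$$
\mathbb E\Bigl\langle\|T(\xi)-T_*\|+\sum_g\|S_g-\alpha_gB_g(T_*)\|+\sum_uQ_{uu}^2\Bigr\rangle=o_\delta(1),
$$
*where $Q$ is the overlap of two independent samples.*

*Proof.* Under $\mathbb Q$, given $\xi'$, the summands of $S_g(\xi')$ are independent and, by (S3), subexponential. By the central limit theorem their mean is $B_g(T(\xi'))+o(1)$. So the event $\mathcal B$ that the first two terms sum to more than $\kappa$ has $\mathbb Q(\mathcal B)\le e^{-cN}$, with $c=c(\kappa)$.

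For each $j$, $\mathbb EZ_{0,j}(\mathcal B)=\mathbb Q(\mathcal B)\,\mathbb EZ_{0,j}$. Markov's inequality and (S4) give $\langle1_{\mathcal B}\rangle_0\le e^{-cN/2}$ w.h.p. As in Sec. B, $\langle1_{|m|\le\delta}\rangle_0\ge1/2$ w.h.p., so the perturbation has density at most $2e^{4\delta GN}$. Hence $\langle1_{\mathcal B}\rangle\to0$ in probability for small $\delta$. Since $\|S_g\|\le LG$, this handles the first two terms.

For the overlap, let $f_j$ be the mean perturbed log-partition function at fixed $j$, minus $jy\log\omega$. By (S4), $f_0-f_n\le L\delta N+o(N)$. Also
$$
f_j-f_{j+1}=\mathbb E\,\mathrm{KL}(P_0\|P'),
$$
where $P'$ gives the next $y$ private examples the density $\langle\prod_uW_u\rangle/\omega^y$, with $\langle\cdot\rangle$ taken at this fixed $j$.

Test these two laws on $\langle\cos X^u\rangle$, computed from the next example of student $u$. Under $P_0$ its mean is $e^{-1/2}+o(1)$. Under the tilt by $W_u(\xi')$, the variable $X^u(\xi)$ is asymptotically $\mathcal N(0,1+bQ_{uu}^2)$, uniformly, by (S6). So its mean under $P'$ is $\langle e^{-(1+bQ_{uu}^2)/2}\rangle+o(1)$. Pinsker's inequality gives
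$$
\bigl(\mathbb E\langle Q_{uu}^2\rangle\bigr)^2\le L(f_j-f_{j+1})+o(1).
$$
Averaged over $j$, the right side is at most $L\delta/\epsilon+o(1)$. ∎

### 2. Proof of Theorem 1(a)

Choose $w$ with $T_*K_*w=\rho w$, scaled so that $h=K_*w$ has norm $\delta/(3y)$. Then $w^\top K_*w=c_0\delta^2$, with $c_0>0$ independent of $\delta$.

*Response to a field.* Let $\psi(t)=N^{-1}\mathbb E\log\langle e^{tNh\cdot m}\rangle_0$, and let $\langle\cdot\rangle$ be the corresponding $\delta$-perturbation. As a function of a real variable $\hat\xi_i$, the average $\langle h\cdot\xi_i\rangle$ has derivative $t\operatorname{Var}(h\cdot\xi_i)$ and second derivative $O(\delta^3)$. Averaging over $\hat\xi_i=\pm1$ gives
$$
\psi'(t)=\frac1N\sum_i\mathbb E\,\hat\xi_i\langle h\cdot\xi_i\rangle
=t\,\mathbb E\Bigl[\langle h^\top T(\xi)h\rangle-\frac1N\sum_i\langle h\cdot\xi_i\rangle^2\Bigr]+O(\delta^3).
$$
The subtracted term is at most $|h|^2\sum_u\langle Q_{uu}\rangle$. By Lemma 6,
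$$
\psi(1)=\tfrac12h^\top T_*h+\delta^2o_\delta(1)=\tfrac12\rho c_0\delta^2+\delta^2o_\delta(1).
\tag{S11}
$$

*From the field to the teacher.* Put
$$
\Phi(t)=\frac1N\mathbb E\log\bigl\langle1_{|m|\le\delta}\,e^{U_t+(1-t)Nh\cdot m}\bigr\rangle_0 .
$$
Cauchy–Schwarz and Hoeffding's inequality, applied to $\hat\xi$, give
$$
\mathbb E\langle1_{|m|>\delta}\,e^{Nh\cdot m}\rangle_0\le\sqrt{2y}\,e^{N(y|h|^2-\delta^2/(4y))}\to0 .
$$
By symmetry $\langle e^{Nh\cdot m}\rangle_0\ge1$, so $\Phi(0)=\psi(1)+o(1)$. Now let $\langle\cdot\rangle$ be the $\delta$-perturbation defining $\Phi(t)$. Gaussian integration by parts in $a$ yields
$$
\Phi'(t)=\mathbb E\Bigl\langle\frac\theta2\sum_gm^\top D_gS_gD_gm-h\cdot m\Bigr\rangle-\frac{\beta^2\theta}{2N}\sum_\mu\mathbb E\langle\bar X_\mu\cdot D_\mu m\rangle^2 .
$$
Because $\bar X_\mu$ is linear in $\xi$,
$$
\sum_\mu\langle\bar X_\mu\cdot D_\mu m\rangle^2\le\frac yN\sum_u\|\bar\eta^u\|^2\,|\langle m_u\xi^u\rangle|^2\le LGN\delta^2\sum_u\langle|Q_{uu}|\rangle .
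$$
Apply Lemma 6 and complete the square:
$$
\Phi'(t)=\mathbb E\bigl\langle\tfrac12m^\top K_*m-w^\top K_*m\bigr\rangle+\delta^2o_\delta(1)\ge-\tfrac12c_0\delta^2+\delta^2o_\delta(1).
$$
With (S11), this gives
$$
\Phi(1)\ge\tfrac12(\rho-1)c_0\delta^2+\delta^2o_\delta(1).
$$
Fix $\delta$ so small that $\liminf_N\Phi(1)>0$.

*Conclusion.* By Jensen's inequality, removing the extra examples lowers the mean log-partition function by at most $jy\log\omega$. Lemma 5 and (S4) therefore give $N^{-1}\mathbb E\log Z\ge F+\Phi(1)-o(1)$. By Lemma 4, $Z\ge e^{N(F+c)}$ w.h.p. On the other hand, (S8) gives $Z(|m|\le\delta')\le e^{N(F+L\delta'^2+o(1))}$, which is negligible for small $\delta'$. ∎

### 3. Simultaneous recovery in SDD

Let $\rho_{-u}$ be the value of $\rho$ with $k_u$ set to zero. Assume (P) and $\rho_{-u}\le1<\rho$. Then (S8) and (S10) give
$$
Z(|m_u|\le\delta')\le e^{N(F+k_u\delta'^2/2+o(1))},
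$$
so student $u$ is itself magnetized. For $\gamma>0$, Perron–Frobenius gives $\rho_{-u}<\rho$. The conclusion thus holds for all $u$ just above any point of (4) at which (P) holds.

## D. The paramagnetic region

*Proof of Proposition 2.* We reuse the bound of Sec. B, with the sample $\xi'$ of $\mathbb Q$ in the role of the teacher. Suppose $\nu_*$ is unique. Condition on $\xi'$ and the latent variables (S6), and sum over the joint empirical laws of $(\xi_i,\xi_i')$. With $\mathbb Q$-probability tending to one, $N^{-1}\log Z_0\le\max_\pi\Psi(\pi)+o(1)$, where
$$
\Psi(\pi)=\phi(\pi_1)-\mathcal I(\pi)+\frac12\sum_g\alpha_g\operatorname{tr}\bigl[B_g(T_{\pi_1})A_gB_g(T_*)A_g^\top\bigr].
$$
Here $\pi$ is a law of $(\sigma,\sigma')$ with an arbitrary first marginal $\pi_1$ and second marginal $\nu_*$. We have set $\mathcal I(\pi)=\mathrm{KL}(\pi\|\pi_1\otimes\nu_*)$ and $A_g=R_g\circ\mathbb E_\pi\sigma\sigma'^\top$.

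It suffices to show $\Psi\le F$. Indeed, $Y=Z_0/\mathbb EZ_0$ is the density of the data under $\mathbb Q$, so $\mathbb Q(Y<1/2)\le1/2$. If $\Psi\le F$, then for each $\kappa>0$ and large $N$,
$$
P_0(Y\ge1/2)\ge e^{-\kappa N}\,\mathbb Q(1/2\le Y\le e^{\kappa N})\ge e^{-\kappa N}/4 .
$$
Lemma 4 now forces $\log\mathbb EZ_0-\mathbb E\log Z_0=o(N)$. The conditions used below are strict and survive the addition of small private batches, so they give (P).

*(a)* In SDD, $\nu_*=\nu$ and
$$
\Psi(\pi)=F-\mathrm{KL}(\pi\|\nu\otimes\nu)+\tfrac12\sum_u\alpha_ub^2(\mathbb E_\pi\sigma^u\sigma'^u)^2 .
$$
Under $\nu\otimes\nu$, the vector $(\sigma^u\sigma'^u)_u$ satisfies (S1) with the matrix $\Gamma$, as one sees by conditioning on $\sigma'$. Apply (S10) with $K=\operatorname{diag}(\alpha_ub^2)$.

*(b)* On at most three spins, an exchangeable, flip-symmetric law of full support is a Curie–Weiss law. Its coupling has the sign of its pair correlation. Thus $(\sigma^u\sigma'^u)_u$ is itself a ferromagnet, with correlation matrix $\Gamma\circ\Gamma$. Apply (S10) with this matrix.

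*(c)* Put $b_g=\beta/(1-\beta\|R_g\|)$, so that $\|B_g(T)\|\le b_g$. The hypothesis says $J:=\sum_g\alpha_gb_g^2\|R_g\|_F^2<1$. Along a line of probability laws with direction $\dot\pi$,
$$
\phi''=\frac12\sum_g\alpha_g\operatorname{tr}\bigl[(B_g(R_g\circ\dot T))^2\bigr]-\sum_\sigma\frac{\dot\pi(\sigma)^2}{\pi(\sigma)}\le\Bigl(\frac J2-1\Bigr)\|\dot\pi\|_1^2 .
$$
So $\nu_*$ is unique, and hence flip-symmetric. Pinsker's inequality then gives $(\mathbb E_\pi\sigma^u\sigma'^v)^2\le2\mathcal I(\pi)$ for all $u,v$. Therefore $\Psi(\pi)\le\phi(\pi_1)-(1-J)\mathcal I(\pi)\le F$. ∎
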